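\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}^{MC}}

\title{Learning ReLU networks to high uniform accuracy:\\ matching bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berner, Grohs, and Voigtlaender showed that recovering a ReLU network with $\ell^q$-bounded coefficients in the uniform norm takes intractably many point samples. In input dimension $d$, their upper and lower bounds on the number of samples differ by a factor $d^{\Theta(d)}$, and they conjectured that neither is optimal. In this paper we prove this conjecture and determine the optimal uniform error up to a universal constant, for every depth $L\ge3$, width $B\ge d+1$, regularization, and sample size $m\ge 32^d$. For these architectures we also show that $m^{-1/p-1/d}$ is the exact rate in $L^p$. For every width $B\ge 2$ and every relative accuracy below a universal threshold, we find the logarithm of the sample complexity up to universal factors and an additive term $2\log d$. Finally, we prove that sufficiently deep networks of width $B\le d$ require $\eps^{-B}$ samples for accuracy $\eps$, up to logarithmic factors.
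\end{abstract}

\section{Introduction}

In supervised learning, a function $u:[0,1]^d\to\R$ has to be reconstructed from finitely many of its values, given only that it lies in some \emph{target class} $U$. How many values are needed depends strongly on the norm in which the error is measured. Suppose that $U$ is a class of ReLU networks of a fixed architecture. A small \emph{average} error can then be reached with a number of samples that is polynomial in the size of the network. A small error \emph{at every input} is far more expensive: \citet{BGV} proved that it requires exponentially many samples, even if these are chosen adaptively and at random.

Their lower bound attains its full strength for width at least $3d$. In that range it has the right dependence on the accuracy, the depth, and the size of the coefficients, but it leaves open the dependence on $d$. Since every power of $d$ in the error is raised to the $d$-th power in the sample size, the resulting gap is superexponential. \citet[Section~4]{BGV} conjecture that both their lower and their upper bound can be improved, and ask by how much. Our first result answers this question.

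Let $m(\eps)$ be the least number of samples with which an adaptive randomized algorithm can recover, to uniform accuracy $\eps$, all ReLU networks with input dimension $d$, depth $L$, width $B$, and weight matrices and bias vectors of $\ell^q$ norm at most $c$.

\begin{theorem}\label{thm:intro}
Let $L\ge 3$ and $B\ge d+1$. For $0<\eps\le\Omega$ it holds that
\[
 \Big(\frac{2^{-20}\,\Omega}{\eps}\Big)^{d}\le m(\eps)\le\Big(\frac{2^{12}\,\Omega}{\eps}\Big)^{d},
 \quad\text{where}\quad
 \Omega\coloneqq\begin{cases}
 c^L\, d^{1-\frac2q}&\text{if } q\le2\\
 c^L\, B^{(L-1)(1-\frac2q)}\, d^{\frac12-\frac1q}&\text{if } q\ge2.
 \end{cases}
\]
The upper bound is achieved by fitting any network of the class exactly to the data on a fixed set of points.
\end{theorem}

Theorem~\ref{thm:intro} follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}, which cover all $L^p$ norms and all widths $B\ge2$. Table~\ref{tab} compares it with the earlier bounds.

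\begin{table}[ht]
\centering
\caption{The optimal uniform error divided by $c^LB^{(L-1)\max\{0,1-2/q\}}\,m^{-1/d}$, for $m\ge32^d$ and up to universal constants.}
\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
 & $q\le 2$ & $q\ge2$ & width\\
\midrule
Lower bound of \citet{BGV} & $d^{-2/q}$ & $d^{-1}$ & $B\ge 3d$\\
Upper bound of \citet{BGV} & $d^{1/2}$ & $d^{1-1/q}$ & any\\
Lower and upper bound of this paper & $d^{1-2/q}$ & $d^{1/2-1/q}$ & $B\ge d+1$\\
\bottomrule
\end{tabular}
\end{table}

As an example, take $q=2$, which corresponds to weight decay, and $c=1$. The earlier lower bound is $(768\,d\,\eps)^{-d}$, which is informative only if $\eps$ shrinks with the dimension. Our proof gives
\begin{equation}\label{eq:example}
 m(\eps)\ge\tfrac14\,(522\,\eps)^{-d},
\end{equation}
see Remark~\ref{rem:const}. The curse of dimensionality is therefore present at a \emph{fixed} accuracy.

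\begin{remark}
Theorem~\ref{thm:intro} leaves out coarse accuracies and narrow networks. Theorem~\ref{thm:all} covers both on the logarithmic scale. Theorem~\ref{thm:narrow} shows that the exponent of $1/\eps$ in $m(\eps)$ is exactly $\min\{d,B\}$ for sufficiently deep networks.
\end{remark}

\subsection{Related Work}

The closest work is \citet{BGV}, which builds on the asymptotic results of \citet{GV}. We use their setting and their method of hiding bump functions between the sample points. Lemma~\ref{lem:general} is a version of their averaging argument, which is standard in information-based complexity. Later work has sharpened the asymptotic theory for approximation spaces and extended it to operators \citep{GLT}, and has treated invertible residual networks \citep{LGP} and $\tanh$ networks in finite precision \citep{GT}. For the classes considered here, we know of no earlier improvement on the bounds of \citet{BGV}.

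Uniform recovery of ridge functions was studied by \citet{MUV} on the ball and by \citet{DM} on the cube. Step~1 in Appendix~\ref{app:all-lower} adapts their idea of hiding a ridge function near the boundary of the domain.

Our upper bounds use tools from discrepancy theory. Rounding by passing to a vertex of a polytope goes back at least to \citet{BF}. Rounding that preserves linear constraints and has nearly isotropic increments is due to \citet{Bansal}; we need a simple variant, which we prove by duality. Appendix~\ref{app:all-upper} uses Maurey's empirical method \citep{Pisier}. To avoid a logarithm in $L^p$ we rely on the majority vote of \citet{AHLZ}. Computing successive minima with a single spare neuron, as in Appendix~\ref{app:narrow}, is a device of \citet{HS}.

\subsection{Notation}

We write $[s]=\{1,\dots,s\}$, $\one=(1,\dots,1)$, $\varrho(t)=\max\{0,t\}$, and $L^p=L^p([0,1]^d)$. The entrywise $\ell^q$ norm of a vector or matrix is $\|\cdot\|_q$, and $q'$ is the conjugate exponent of $q$. For $T\subset[d]$, we obtain $x_T$ and $W_T$ by setting to zero the coordinates of $x$ and the columns of $W$ outside $T$. Functions are called \emph{disjoint} if at each point of $[0,1]^d$ at most one of them is nonzero. Logarithms are natural. Unless stated otherwise, $C$ and $\kappa$ denote positive universal constants that may change from line to line.

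\section{Main Results}

We recall the setting of \citet{BGV} in Sections~\ref{sec:alg} and~\ref{sec:nn} and then state our bounds.

\subsection{Adaptive randomized algorithms}\label{sec:alg}

Let $U\subset C([0,1]^d)$. A deterministic method $A:U\to L^p$ with $m$ samples evaluates its input at $m$ points, each of which may depend on the values seen so far, and returns a function of the collected data. A randomized method with $m$ samples on average is a family $(A_\omega)$ of deterministic methods, indexed by a probability space. Here $A_\omega$ uses $\mathbf m(\omega)$ samples, $\EE[\mathbf m]\le m$, and the maps $\mathbf m$ and $\omega\mapsto A_\omega(u)$, $u\in U$, are measurable. With the infimum taken over all such methods, the \emph{optimal error} is
\[
 \err_m(U,L^p)\coloneqq\inf\,\sup_{u\in U}\EE\,\|u-A_\omega(u)\|_{L^p}.
\]

\subsection{Neural network classes}\label{sec:nn}

Throughout, $d\ge1$, $B\ge2$, and $L\ge3$ are integers, $q\in[1,\infty]$, and $c>0$. The class $\HH=\HH^q_{(d,B,\dots,B,1),c}$ consists of the functions
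\[
 \phi^L\circ\varrho\circ\phi^{L-1}\circ\dots\circ\varrho\circ\phi^1:[0,1]^d\to\R,\qquad \phi^j(x)=W^jx+b^j,
\]
with $L-1$ hidden layers of width $B$ and $\|W^j\|_q,\|b^j\|_q\le c$ for all $j\in[L]$. Formally, $m(\eps)$ is the least $m\in\N$ with $\err_m(\HH,L^\infty)\le\eps$. We abbreviate
\[
 r\coloneqq\min\{q,2\},\qquad \gamma\coloneqq c\,B^{\frac2r-\frac2q},\qquad
 \Gamma\coloneqq c\,\gamma^{L-1},\qquad \Omega_s\coloneqq\Gamma\, s^{1-\frac1q-\frac1r},
\]
so that $\Omega_d$ is the constant $\Omega$ of Theorem~\ref{thm:intro}. We also need
\[
 n\coloneqq\min\{d,B\},\qquad \beta\coloneqq\sum_{j=0}^{L-2}\gamma^{-j},\qquad \Lambda\coloneqq\Gamma\, d^{1-\frac1q}.
\]
The number $\gamma$ is the largest possible gain of one hidden layer, and $\beta\ge1$ measures the combined effect of the biases. Every $u\in\HH$ satisfies $|u(x)-u(0)|\le\Lambda$ (Lemma~\ref{lem:stab}), so accuracy $\Lambda$ is trivial to achieve.

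\subsection{Lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $U\subset C([0,1]^d)$ satisfy $u_0+c_0\HH\subset U$ for some $u_0\in U$ and $c_0>0$. For all $p\in[1,\infty]$ and $m,s\in\N$ with $s\le\min\{d,B-1\}$, it holds that
\[
 \err_m(U,L^p)\ge c_0\cdot 2^{-20-\frac{11s}p}\cdot\Omega_s\cdot m^{-\frac1p-\frac1s}.
\]
\end{theorem}

\begin{remark}
Theorem~2.2 of \citet{BGV} requires $s\le\min\{d,B/3\}$. In that range, and up to a universal constant, our bound is larger by the factor $s\cdot(s/64)^{s/p}$ if $q\le2$ and $s^{3/2-1/q}\cdot(s/64)^{s/p}$ if $q\ge 2$.
\end{remark}

The proof is in Appendix~\ref{app:lower}. For $s=d$ it rests on the following ideas.
\begin{enumerate}
\item The earlier proof places each bump in its own subcube. We pack the actual supports, which are cross-polytopes. The bumps can then be higher by a factor of order $d$, and this settles the case $q\le2$.
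\item For $q>2$, a dense orthogonal first layer makes better use of the weight budget and gains another factor $d^{1/2-1/q}$. However, translating such a bump would require inadmissibly large biases. We therefore use the mean of the input coordinates in place of a bias, which confines the bump to a thin cone. A single small bias then localizes it along the cone.
\item We write $|t|=2\varrho(t)-t$ and merge all linear terms into one affine function. The rows of the first layer are chosen to telescope, which keeps the coefficients of this function small. This reduces the width to $d+1$.
\end{enumerate}

\subsection{Upper bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
\textup{(i)} For every $K\in\N$ there is a set $Z\subset[0,1]^d$ of at most $(32K)^d$ points, depending only on $d$ and $K$, such that any $u,\tilde u\in\HH$ that agree on $Z$ satisfy $\|u-\tilde u\|_{L^\infty}\le64\,\Omega_d/K$. In particular,
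\[
 \err_m(\HH,L^\infty)\le2^{12}\cdot\Omega_d\cdot m^{-\frac1d}\qquad\text{for }m\ge32^d.
\]
\textup{(ii)} Let $P$ be the number of coefficients of the architecture. For $p\in[1,\infty)$ and $m\ge64^d$,
\[
 \err_m(\HH,L^p)\le C\cdot(PL\log P)^{\frac1p}\cdot\Omega_d\cdot m^{-\frac1p-\frac1d}.
\]
\end{theorem}

Theorem~\ref{thm:intro} follows by taking $s=d$ and $p=\infty$ in Theorem~\ref{thm:lower}, and $K=\lceil64\,\Omega/\eps\rceil$ in Theorem~\ref{thm:upper}.

The proof is in Appendix~\ref{app:upper}. The earlier upper bound compares $u(x)$ with the value at the nearest grid point. We instead choose a sample point $z$ for which the first layers of both networks nearly annihilate $x-z$. This point depends on the networks, but it enters only the analysis, so the algorithm need not know it.

\subsection{Coarse accuracies and narrow networks}\label{sec:all}

For a relative accuracy $\eta\in(0,1]$, define
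\[
 \Psi(\eta)\coloneqq\min\Big\{d,\ \frac{\beta\, d^{1/q}}{\eta}\Big\}+n\log\Big(1+\frac1{n\,\eta^{r}}\Big).
\]

\begin{theorem}\label{thm:all}
There are universal constants $\eta_0,\kappa,C>0$ such that, for all $d,B,L,q,c$ as in Section~\ref{sec:nn} and all $0<\eta\le\eta_0$,
\[
 e^{\kappa\Psi(\eta)}\le m(\eta\Lambda)\le d^2\,e^{C\Psi(\eta)}.
\]
\end{theorem}

\begin{remark}
Let $\gamma\ge2$, fix $q$ and $\eta\le\eta_0$, and let $d\to\infty$. The sample complexity is then $\exp(\Theta(d^{1/q}))$ if $q<\infty$ and $O(d^2)$ if $q=\infty$, whatever the width and depth.
\end{remark}

\begin{theorem}\label{thm:narrow}
Let $2\le B\le d$ and $L\ge3B+3$. There are $\kappa,C>0$, depending on $d,B,L,q,c$, such that
\[
 \kappa\,\eps^{-B}\le m(\eps)\le C\,\eps^{-B}\log^{d+1}(1/\eps)\qquad\text{for }0<\eps\le\tfrac12.
\]
The upper bound holds for every depth.
\end{theorem}

Both theorems are proven in Appendix~\ref{app:all}. The upper bound in Theorem~\ref{thm:all} uses that a network is positively homogeneous up to the effect of its biases. We can therefore shrink $x$ towards the origin and round it to a sparse vector. The lower bound in Theorem~\ref{thm:narrow} uses that $B$ neurons per layer suffice to hide a $B$-dimensional bump on top of a linear function.

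\section{Discussion and Limitations}

\paragraph{Discussion.}
For $B\ge d+1$ and $m\ge32^d$, the optimal uniform error is $\Omega_d\, m^{-1/d}$ up to a universal constant. Adaptivity and randomization thus improve on interpolation at a fixed point set by at most a constant factor in the error. The same point set works for all of these architectures and regularizations.

\paragraph{Limitations and Outlook.}
We have not optimized the constants, and for small $d$ the bounds of \citet{BGV} can be numerically better. For $p<\infty$ our bounds have the same rate in $m$, but their ratio is of order $(2^{11d}PL\log P)^{1/p}$. We do not know to what extent the factor $d^2$ in Theorem~\ref{thm:all} is needed, and that theorem relies on the origin being a vertex of the domain. For $B\le d$ and $L<3B+3$, we only show that the exponent of $1/\eps$ lies between $B-1$ and $B$. All results concern exact samples and the worst case over the class, and none of them addresses running time.

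\appendix

\section{Proof of the lower bound in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Construction of disjoint bump functions}

Both constructions use the identity
\begin{equation}\label{eq:abs}
 \varrho\Big(t_0-\sum_{i=1}^s|t_i|\Big)=\varrho\Big(\varrho\Big(t_0+\sum_{i=1}^st_i\Big)-2\sum_{i=1}^s\varrho(t_i)\Big).
\end{equation}
It follows from $|t|=2\varrho(t)-t$, since both sides vanish when $t_0+\sum_{i=1}^st_i<0$.

\begin{lemma}\label{lem:smallq}
Let $q\le2$, $s\le\min\{d,B-1\}$, and $h\in(0,1]$. Then $\HH$ contains at least $(4eh)^{-s}$ disjoint functions, each of which has maximum $\Omega_sh/6$ and is at least $\Omega_sh/12$ on a set of measure $(h/2)^s$.
\end{lemma}

\begin{proof}
For $y\in[0,1]^s$ let $g_y(x)\coloneqq\varrho(sh-\sum_{i\le s}|x_i-y_i|)$. Its maximum is $sh$. It is at least $sh/2$ where $\max_{i\le s}|x_i-y_i|\le h/2$, and this part of the cube has measure at least $(h/2)^s$.

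Let $y$ range over a maximal subset of $[0,1]^s$ with mutual $\ell^1$ distances at least $2sh$. The $g_y$ are then disjoint. The $\ell^1$ balls of radius $2sh$ about these points cover $[0,1]^s$ and have volume $(4sh)^s/s!\le(4eh)^s$. Hence there are at least $(4eh)^{-s}$ points.

To implement $g_y$, let the first affine map have the $s+1$ components
\[
 \tfrac c2\,s^{-2/q}\Big(sh+\sum_{i\le s}(x_i-y_i)\Big)\qquad\text{and}\qquad\tfrac c2\,s^{-1/q}(x_i-y_i),\quad i\in[s].
\]
Then $\|W^1\|_q\le\frac c2s^{-1/q}+\frac c2\le c$ and $\|b^1\|_q\le\frac c2s^{1-2/q}+\frac c2\le c$. Let $W^2$ have the single nonzero row $\frac c3(1,-2s^{-1/q},\dots,-2s^{-1/q})$, whose norm is at most $c$. Let each later matrix have the entry $c$ in position $(1,1)$, and set all other coefficients to zero. By \eqref{eq:abs}, the network computes $\frac16c^Ls^{-2/q}g_y=\frac{\Omega_s}{6s}\,g_y$.
\end{proof}

The next lemma has a block size $D$ as an additional parameter. Theorem~\ref{thm:lower} uses $D=1$, and larger values are needed for Theorem~\ref{thm:all}.

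\begin{lemma}\label{lem:bigq}
Let $q\ge2$, $h\in(0,1]$, and $s,D\in\N$ with $sD\le d$ and $s+\lceil h\sqrt s\rceil\le B$. Put $\lambda\coloneqq2^{-9}D^{1-1/q}\,\Omega_sh$. Then $\HH$ contains a family of at least $(64h)^{1-s}$ disjoint functions with maximum at least $\lambda$. If $D=1$, the family has at least $16\,(128h)^{-s}$ members, each of which is at least $\lambda$ on a set of measure $(h/16)^s$.
\end{lemma}

\begin{proof}
We first construct functions of $\xi\in[0,1]^s$. Write $\sigma(\xi)\coloneqq\frac1s\sum_j\xi_j$ and $\delta\coloneqq hs^{3/2}$.

\medskip
\textbf{Step 1 (a seminorm).} For $1\le i<s$, let $\chi_i\coloneqq\big(\cos\frac{\pi i(2j-1)}{2s}\big)_{j\in[s]}$. These vectors of the discrete cosine basis are orthogonal to each other and to $\one$, and they satisfy $\|\chi_i\|_2^2=s/2$ and $\|\chi_i\|_\infty\le1$. Put $\chi_0\coloneqq0$ and
\[
 w_i\coloneqq\chi_i-\chi_{i-1},\qquad N(z)\coloneqq\sum_{i=1}^{s-1}|\langle w_i,z\rangle|.
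\]
The kernel of the seminorm $N$ is $\R\one$. The Cauchy--Schwarz and Bessel inequalities give
\begin{equation}\label{eq:N}
 N(z)\le2\sum_{i=1}^{s-1}|\langle\chi_i,z\rangle|\le\sqrt2\,s\,\|z\|_2\le\sqrt2\,s^{3/2}\|z\|_\infty .
\end{equation}
By row operations, the map $z\mapsto(\langle w_1,z\rangle,\dots,\langle w_{s-1},z\rangle,\sigma(z))$ has determinant $\pm(s/2)^{(s-1)/2}s^{-1/2}$. Using $(s-1)!\ge(s/e)^{s-1}$ and $4\sqrt2\,e\le16$, we obtain
\begin{equation}\label{eq:vol}
 \operatorname{vol}\big\{z:N(z)<2\delta,\ 0\le\sigma(z)\le\tfrac12\big\}
 =\frac{\sqrt s}2\cdot\frac{(4\delta)^{s-1}}{(s-1)!}\Big(\frac2s\Big)^{\frac{s-1}2}\le\frac{\sqrt s}2\,(16h)^{s-1}.
\end{equation}

\textbf{Step 2 (the bumps).} For $v\in\one^\perp\cap[-\frac12,\frac12]^s$ and $a\in[\frac14,\frac12]$, define
\[
 \ell_i(\xi)\coloneqq\langle w_i,\xi-\sigma(\xi)v\rangle\quad(1\le i<s),\qquad
 \ell_s(\xi)\coloneqq\frac{\sigma(\xi)-a}D,\qquad
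 g_{v,a}\coloneqq\varrho\Big(\delta\sigma-\sum_{i=1}^s|\ell_i|\Big).
\]
The point $y=a(\one+v)$ lies in $[\frac18,\frac34]^s$, and $\ell_1,\dots,\ell_s$ vanish there. Let $\xi=y+z$ with $\|z\|_\infty\le h/32$. Then $\xi\in[0,1]^s$, $\sigma(\xi)\ge\frac7{32}$, and $|\ell_s(\xi)|\le\frac\delta{32}$. By \eqref{eq:N}, we also have $\sum_{i<s}|\ell_i(\xi)|=N(z-\sigma(z)v)\le\frac{3\delta}{32}$. Therefore
\begin{equation}\label{eq:height}
 g_{v,a}\ge\delta/16\quad\text{on a cube of side length $h/16$ inside $[0,1]^s$}.
\end{equation}

\textbf{Step 3 (packing).} If $\xi\in[0,1]^s$ and $g_{v,a}(\xi)>0$, then
\[
 \sigma(\xi)>0,\qquad N\big(\xi/\sigma(\xi)-v\big)<\delta,\qquad|\sigma(\xi)-a|<D\delta.
\]
Let $V$ be a maximal subset of $\one^\perp\cap[-\frac12,\frac12]^s$ with mutual $N$-distances at least $2\delta$. Let $a$ range over the points $\frac14+2D\delta j$, $j=0,1,\dots$, that lie in $[\frac14,\frac12]$; there are at least $\max\{1,1/(8D\delta)\}$ of them. For these $a$ and $v\in V$, the functions $g_{v,a}$ are disjoint.

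Each $z\in[0,\frac12]^s$ satisfies $z-\sigma(z)\one\in\one^\perp\cap[-\frac12,\frac12]^s$, so $N(z-v)<2\delta$ for some $v\in V$. Thus $|V|$ translates of the set in \eqref{eq:vol} cover $[0,\frac12]^s$. Since $s\le2^{s-1}$, this gives
\[
 |V|\ge s^{-1/2}(32h)^{1-s}\ge(64h)^{1-s}.
\]
For $D=1$, the number of pairs $(v,a)$ is at least $(32h)^{1-s}/(8hs^2)\ge16\,(128h)^{-s}$.

\medskip
\textbf{Step 4 (implementation).} Let $J\coloneqq\lceil h\sqrt s\rceil\le s$ and $\ell_0\coloneqq\delta\sigma+\sum_{i=1}^s\ell_i$. The linear coefficients of $\ell_1,\dots,\ell_s$ are at most $3$ in modulus. By telescoping, $\sum_{i=1}^{s-1}\ell_i(\xi)=\langle\chi_{s-1},\xi-\sigma(\xi)v\rangle$. Hence the linear coefficients of $\ell_0$ are at most $h\sqrt s+\frac32+1\le4J$ in modulus. Define
\[
 (\alpha_i,\mu_i)\coloneqq\begin{cases}(-1,\ \ell_i/4)&\text{if }1\le i\le s\\ (\frac12,\ \ell_0/(4J))&\text{if }s<i\le s+J.\end{cases}
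\]
Each $\mu_i$ has linear coefficients in $[-1,1]$ and a constant term of modulus at most $1/D$. By \eqref{eq:abs}, we have $\varrho(\sum_i\alpha_i\varrho(\mu_i))=g_{v,a}/8$.

Split the first $sD$ coordinates of $x\in[0,1]^d$ into $s$ blocks of size $D$, and let $\xi(x)\in[0,1]^s$ be the vector of block means. Put $R\coloneqq\lfloor B/(s+J)\rfloor\ge B/(4s)$. The first affine map consists of $R$ copies of each of the functions
\[
 x\mapsto c\,(BsD)^{-1/q}\,D\,\mu_i(\xi(x)),\qquad i\in[s+J].
\]
It has at most $BsD$ nonzero weights, each of modulus at most $c(BsD)^{-1/q}$, and its biases have modulus at most $cB^{-1/q}$. Every neuron of the second layer gives the weight $cB^{-2/q}\alpha_iB/(4sR)$ to each copy of the $i$-th function. All entries of $W^3,\dots,W^{L-1}$ equal $cB^{-2/q}$, all entries of $W^L$ equal $cB^{-1/q}$, and the remaining coefficients vanish. All norm constraints are met, and the network computes
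\[
 cB^{1-\frac1q}\cdot\gamma^{L-3}\cdot\frac{cB^{1-\frac2q}}{4s}\cdot\frac{cD}{(BsD)^{1/q}}\cdot\frac{g_{v,a}(\xi(x))}8
 =\frac{\Gamma D\,(sD)^{-1/q}}{32s}\,g_{v,a}(\xi(x)).
\]
This is at least $\lambda$ whenever $\xi(x)$ lies in the cube from \eqref{eq:height}. The map $x\mapsto\xi(x)$ is onto $[0,1]^s$, and for $D=1$ it is a coordinate projection. The claims follow.
\end{proof}

\subsection{A general lower bound}

\begin{lemma}\label{lem:general}
Let $u_0\in U\subset C([0,1]^d)$ and $\lambda>0$. Let $f$ be a random function, drawn from a finite set, such that $u_0+f\in U$ and $\PP(f(x)\ne0)\le\theta$ for all $x\in[0,1]^d$. Then
\[
 \err_m(U,L^p)\ge\frac\lambda4\big(\PP(\|f\|_{L^p}\ge\lambda)-2m\theta\big).
\]
In particular, if there are $4m$ disjoint functions $f$ with $u_0+f\in U$ and $\|f\|_{L^p}\ge\lambda$, then $\err_m(U,L^p)\ge\lambda/8$.
\end{lemma}

\begin{proof}
Put $\alpha\coloneqq\PP(\|f\|_{L^p}\ge\lambda)-2m\theta$, which we may assume to be positive. Let $A$ be a deterministic method with at most $2m$ samples. With probability at least $\alpha$, the function $f$ has norm at least $\lambda$ and vanishes at all points that $A$ queries on input $u_0$. In that event $A(u_0+f)=A(u_0)$. The triangle inequality thus yields
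\[
 \tfrac12\|u_0-A(u_0)\|_{L^p}+\tfrac12\,\EE_f\|u_0+f-A(u_0+f)\|_{L^p}\ge\alpha\lambda/2.
\]
For a randomized method, Markov's inequality gives $\PP(\mathbf m\le2m)\ge\frac12$. Integrating over $\omega$, we find that a weighted average of its expected errors over finitely many inputs is at least $\alpha\lambda/4$. For the last claim, choose $f$ uniformly, so that $\theta=1/(4m)$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h\coloneqq2^{-7}m^{-1/s}$. Assume first that $q\le2$ or $s+\lceil h\sqrt s\rceil\le B$. Then Lemma~\ref{lem:smallq} or Lemma~\ref{lem:bigq} provides $4m$ disjoint functions in $\HH$ with $L^p$ norm at least $2^{-9}\Omega_sh\,(h/16)^{s/p}$. Lemma~\ref{lem:general} gives
\begin{equation}\label{eq:main}
 \err_m(U,L^p)\ge c_0\,2^{-19-11s/p}\,\Omega_s\,m^{-1/p-1/s}.
\end{equation}

In the remaining case we have $q>2$ and $h\sqrt s>1$, so that $s>2^{14}$ and $m^{1/s}<\sqrt s$. Put $\tilde s\coloneqq s-\lceil\sqrt s\rceil\ge s/2$. Since $\tilde s+\lceil\sqrt{\tilde s}\rceil\le B$, the estimate \eqref{eq:main} holds with $\tilde s$ in place of $s$. Moreover, $\Omega_{\tilde s}\ge\Omega_s/\sqrt2$ and
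\[
 m^{1/\tilde s-1/s}=(m^{1/s})^{(s-\tilde s)/\tilde s}\le s^{2/\sqrt s}\le\sqrt2 .
\]
Passing from $\tilde s$ back to $s$ therefore costs at most a factor $2$.
\end{proof}

\begin{remark}\label{rem:const}
For $q\le2$ and $B\ge d+1$, we may take $s=d$ and $h=(4m)^{-1/d}/(4e)$ in Lemma~\ref{lem:smallq}. Lemma~\ref{lem:general} then gives $\err_m(\HH,L^\infty)\ge\Omega_d\,(4m)^{-1/d}/(192e)$, which implies \eqref{eq:example}.
\end{remark}

\section{Proof of the upper bound in Section~\ref{sec:upper}}\label{app:upper}

We begin by reducing the recovery problem to a rounding problem for one matrix. This appendix only uses the case $t=1$ of the reduction.

\begin{lemma}\label{lem:stab}
Every $u\in\HH$ satisfies $\|u-u(0)\|_{L^\infty}\le\Lambda$. Moreover, for $u,\tilde u\in\HH$ there is a matrix $W\in\R^{2B\times d}$ with $\|W\|_r\le1$ and the following property. If $u$ and $\tilde u$ agree at $0$ and at $z\in[0,1]^d$, then
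\[
 |u(x)-\tilde u(x)|\le\frac{4\Lambda}{t\,d^{1/r'}}\,\|W(tx-z)\|_{r'}+4\Gamma\beta\,\frac{1-t}t
 \qquad\text{for all }x\in[0,1]^d,\ t\in(0,1].
\]
\end{lemma}

\begin{proof}
On $\R^B$ we have $\|\cdot\|_{q'}\le B^{2/r-2/q}\|\cdot\|_q$, and H\"older's inequality gives $\|W^jy\|_q\le c\|y\|_{q'}$. Hence $\|W^jy\|_{q'}\le\gamma\|y\|_{q'}$ and $\|b^j\|_{q'}\le\gamma$ for $j<L$. Since $\varrho$ is $1$-Lipschitz, it follows that $|u(x)-u(0)|\le\Gamma\|x\|_{q'}\le\Lambda$.

Let $H_j(x)$ be the output of the $j$-th hidden layer of $u$, and put $e_j\coloneqq\|tH_j(x)-H_j(z)\|_{q'}$ for $t\in[0,1]$. As $\varrho$ is positively homogeneous,
\[
 e_1\le\|W^1(tx-z)\|_{q'}+(1-t)\gamma,\qquad e_j\le\gamma e_{j-1}+(1-t)\gamma\quad(2\le j<L).
\]
For $v\coloneqq u-b^L$ this yields
\[
 |tv(x)-v(z)|\le c\,e_{L-1}\le c\gamma^{L-2}\|W^1(tx-z)\|_{q'}+(1-t)\Gamma\beta.
\]
The choice $t=0$, $z=0$ shows that $|v(0)|\le\Gamma\beta$. Consequently,
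\begin{equation}\label{eq:hom}
 \big|t\big(u(x)-u(0)\big)-\big(u(z)-u(0)\big)\big|\le c\gamma^{L-2}\|W^1(tx-z)\|_{q'}+2(1-t)\Gamma\beta.
\end{equation}
Let $W$ be obtained by stacking the first weight matrices of $u$ and $\tilde u$ and dividing by $2c(Bd)^{1/r-1/q}$. Then $\|W\|_r\le1$. Since $\|\cdot\|_{q'}\le B^{1/r-1/q}\|\cdot\|_{r'}$ on $\R^B$,
\[
 c\gamma^{L-2}\|W^1y\|_{q'}\le2\Gamma d^{1/r-1/q}\|Wy\|_{r'}=2\Lambda d^{-1/r'}\|Wy\|_{r'},
\]
and the same holds for $\tilde u$. Now combine \eqref{eq:hom} for $u$ and for $\tilde u$, and divide by $t$.
\end{proof}

We repeatedly use the following \emph{vertex argument}. If a box meets an affine subspace of codimension at most $b$, then any vertex of the intersection has at most $b$ coordinates that are not at an endpoint of their range. In the next two lemmas, $r\in[1,2]$ is arbitrary.

\begin{lemma}\label{lem:round}
For $\nu,K\in\N$ there is a set $Z_{\nu,K}\subset[0,1]^\nu$ with $0\in Z_{\nu,K}$ and $|Z_{\nu,K}|\le(32K)^\nu$, independent of $r$, with the following property. For every matrix $W$ with $\nu$ columns and every $x\in[0,1]^\nu$, some $z\in Z_{\nu,K}$ satisfies
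\[
 \|W(x-z)\|_{r'}\le16\,\nu^{1-2/r}\,\|W\|_r/K.
\]
\end{lemma}

\begin{proof}
We may assume that $\|W\|_r=1$ and that the rows $w_1,w_2,\dots$ of $W$ are ordered by decreasing $\ell^r$ norm. We append zero rows where needed.

\medskip
\textbf{Step 1 (partial rounding).} Let $x\in[0,1]^\nu$, let $F\subset[\nu]$ and $\mu\in\R$ satisfy $1\le|F|\le\mu$, and let $1/h\in\N$. We claim that there is a vector $y$ supported on $F$ such that $x+y\in[0,1]^\nu$, at most $\mu/2$ indices $j\in F$ have $x_j+y_j\notin h\mathbb Z$, and
\begin{equation}\label{eq:partial}
 \|Wy\|_{r'}\le8h\,\mu^{1-2/r}.
\end{equation}

Put $b\coloneqq\lfloor\mu/4\rfloor$. For $j\in F$, choose an interval $I_j\subset[0,1]$ of length $h$ with endpoints in $h\mathbb Z$ that contains $x_j$. Let $Y$ be the compact set of all $y\in\R^F$ with the following properties:
\begin{itemize}
\item $\langle w_i,y\rangle=0$ for $i\le b$;
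\item $x_j+y_j\in I_j$ for all $j\in F$, and $x_j+y_j$ is an endpoint of $I_j$ for all but at most $2b$ indices.
\end{itemize}
Let $M$ be a positive semidefinite matrix on $\R^F$ with trace $1$. By the vertex argument, some $y\in Y$ is orthogonal to the leading $\min\{b,|F|\}$ eigenvectors of $M$. All other eigenvalues are at most $1/(b+1)\le4/\mu$, and $\|y\|_2^2\le\mu h^2$. Hence $y^TMy\le4h^2$.

Apply the minimax theorem to $\operatorname{tr}(M\Sigma)$, where $M$ is as above and $\Sigma$ ranges over the compact convex hull of $\{yy^T:y\in Y\}$. It yields a $\Sigma$ whose largest eigenvalue is at most $4h^2$. In other words, there is a random vector $y\in Y$ with finitely many values such that
\[
 \EE\,|\langle w,y\rangle|^2\le4h^2\|w\|_2^2
\]
for all real, and hence all complex, vectors $w$. We also have $|\langle w,y\rangle|\le h\|w\|_1$. The Riesz--Thorin theorem, applied to the linear map $w\mapsto\langle w,y\rangle$, gives $\|\langle w,y\rangle\|_{L^{r'}(\PP)}\le2h\|w\|_r$.

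For $i>b$ we have $\|w_i\|_r^r\le1/(b+1)\le4/\mu$. Thus, with maxima in place of sums and expectations if $r'=\infty$,
\[
 \big(\EE\,\|Wy\|_{r'}^{r'}\big)^{1/r'}\le2h\Big(\sum_{i>b}\|w_i\|_r^{r'}\Big)^{1/r'}\le2h\,(4/\mu)^{\frac1r-\frac1{r'}}\le8h\,\mu^{1-2/r}.
\]
Some value of $y$ therefore satisfies \eqref{eq:partial}.

\medskip
\textbf{Step 2 (iteration).} Start with $F_0=[\nu]$. For $i=0,1,\dots$, and as long as $F_i\ne\emptyset$, apply Step~1 to the current point with $F=F_i$, $\mu=2^{-i}\nu$, and $h=h_i\coloneqq4^{-i}/K$. Let $F_{i+1}\subset F_i$ consist of the indices whose new coordinate is not in $h_i\mathbb Z$. Then $|F_{i+1}|\le2^{-i-1}\nu$, so the process stops at some point $z$. Since $2/r-1\le1$,
\[
 \|W(x-z)\|_{r'}\le\sum_{i\ge0}\frac{8\cdot4^{-i}}K\,(2^{-i}\nu)^{1-2/r}\le\frac{16\,\nu^{1-2/r}}K.
\]

\textbf{Step 3 (counting).} Let $i_j$ be the last $i$ with $j\in F_i$. Then $z_j\in h_{i_j}\mathbb Z$ and $\sum_ji_j=\sum_{i\ge1}|F_i|\le\nu$. Define $Z_{\nu,K}$ as the union of the grids $\prod_j([0,1]\cap h_{i_j}\mathbb Z)$ over all tuples of nonnegative integers with $\sum_ji_j\le\nu$. There are $\binom{2\nu}\nu\le4^\nu$ such tuples, and each grid has $\prod_j(4^{i_j}K+1)\le(8K)^\nu$ points.
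\end{proof}

For Appendix~\ref{app:all} we record a version for matrices of low rank.

\begin{lemma}\label{lem:rank}
Let $\emptyset\ne S\subset[d]$, $K\in\N$, and $\nu\coloneqq\min\{2n,|S|\}$. There is a set $Z\subset[0,1]^S$ with $|Z|\le96^{|S|}K^\nu$ and the following property. For every matrix $W$ with $d$ columns and rank at most $2n$, and every $x\in[0,1]^S$, some $z\in Z$ satisfies $\|W(x-z)\|_{r'}\le16\,\nu^{1-2/r}\|W_S\|_r/K$.
\end{lemma}

\begin{proof}
By the vertex argument, there is $\tilde x\in[0,1]^S$ with $W\tilde x=Wx$ whose coordinates lie in $\{0,1\}$ outside some set $F\subset S$ of size $\nu$. There are at most $3^{|S|}$ choices for $F$ and these coordinates. Round the coordinates in $F$ by Lemma~\ref{lem:round}.
\end{proof}

We will use three results from learning theory.
\begin{enumerate}
\item[(F1)] For a ReLU architecture with $P$ coefficients and $L$ layers, the sets on which its networks are positive form a family of VC dimension $O(PL\log P)$ \citep{BHLM}. Since $|t|=\varrho(t)+\varrho(-t)$, it follows that the sets $\{|u-\tilde u|>\tau\}$, with $u,\tilde u\in\HH$ and $\tau\ge0$, form a family of VC dimension at most $CPL\log P$.
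\item[(F2)] Fix a class of $\{0,1\}$-valued functions of VC dimension at most $V$, a target in the class, a distribution, and a rule that maps each sample to a member of the class agreeing with the target on it. Apply the rule to three independent i.i.d.\ samples of size $m$. Then the majority vote of the three outputs differs from the target on a set of expected measure at most $CV/m$ \citep[Theorem~1.1]{AHLZ}.
\item[(F3)] Given a semialgebraic family of sets of VC dimension at most $V$, a Borel probability measure, and $\alpha\in(0,\frac12]$, there is a set of at most $CV\alpha^{-1}\log(1/\alpha)$ points that meets every member of measure at least $\alpha$ \citep{BEHW}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) Let $Z\coloneqq Z_{d,K}$. If $u,\tilde u\in\HH$ agree on $Z$, then Lemma~\ref{lem:stab} with $t=1$ and Lemma~\ref{lem:round} give
\[
 \|u-\tilde u\|_{L^\infty}\le4\Lambda d^{-1/r'}\cdot16\,d^{1-2/r}/K=64\,\Omega_d/K.
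\]
For $m\ge32^d$, take $K=\lfloor m^{1/d}/32\rfloor\ge m^{1/d}/64$ and return any member of $\HH$ that fits the data.

(ii) Spend $\lceil m/2\rceil\ge32^d$ samples as in part~(i). Let $\HH_0\subset\HH$ be the set of networks that fit these data. Its members are within $\Delta\coloneqq2^{13}\Omega_d\,m^{-1/d}$ of the target $u$ in the uniform norm. Fix $\tau>0$. Since $\HH$ is compact in $C([0,1]^d)$, we can choose a finite ordered $\tau$-net of $\HH_0$, contained in $\HH_0$, that depends only on the data.

Draw three independent uniform samples of size $\lfloor m/6\rfloor$. For each of them, select the first element $g$ of the net with $|g-u|\le\tau$ on the sample. Return the pointwise median of the three selected functions. For fixed $u$, the output takes finitely many values, each on a Borel set of samples, so this is an admissible method.

The indicators of the sets $\{|g-u|>\tau\}$, with $g$ in the net, form a class that contains the zero function. Our selection is a rule as in (F2) for the target zero. The median has error at most $\Delta$ everywhere, and at most $\tau$ wherever two of the three selected functions do. By (F1), (F2), and Jensen's inequality, the expected $L^p$ error is at most $\tau+\Delta\,(CPL\log(P)/m)^{1/p}$. Let $\tau\to0$.
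\end{proof}

\section{Proofs of the results in Section~\ref{sec:all}}\label{app:all}

We write $\Psi=\Psi(\eta)=k+\Phi$, where
\[
 k\coloneqq\min\{d,\beta d^{1/q}/\eta\}\ge1,\qquad \Phi\coloneqq n\log\big(1+1/(n\eta^r)\big)\le\eta^{-2}.
\]

\subsection{The lower bound in Theorem~\ref{thm:all}}\label{app:all-lower}

Let $\eta\le\eta_0\coloneqq2^{-54}$ and $m\coloneqq m(\eta\Lambda)$. We have to show that $\Psi\le C\log m$. If $d<128$, then Theorem~\ref{thm:lower} with $s=1$ gives $m\ge2^{-27}/\eta\ge\eta^{-1/2}$, while $\Psi\le C\log(1/\eta)$. So assume $d\ge128$, which implies $k\ge128$.

\medskip
\textbf{Step 1 (the term $k$).} For $w\in\{\pm1\}^d$, let $f_w(x)\coloneqq\Gamma d^{-1/q}\varrho(\langle w,x\rangle-k/16)$. To see that $f_w\in\HH$, use $b$ neurons per hidden layer, where $b=B$ if $q\ge2$ and $b=1$ otherwise. Then $\gamma=cb^{1-2/q}$. Let the rows of $W^1$ be $c(bd)^{-1/q}w$, the entries of $W^2,\dots,W^{L-1}$ be $cb^{-2/q}$, and those of $W^L$ be $cb^{-1/q}$. Let the output bias be zero and all hidden biases be $-\tau cb^{-1/q}$, where $\tau\coloneqq k/(16\beta d^{1/q})\le1$. By induction, each neuron of the $j$-th hidden layer outputs
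\[
 cb^{-1/q}\gamma^{j-1}\varrho\Big(d^{-1/q}\langle w,x\rangle-\tau\sum_{i=0}^{j-1}\gamma^{-i}\Big),
\]
so the network computes $f_w$.

Choose the $w_j$ independently with $\PP(w_j=1)=\frac14$. The convex function $t\mapsto\EE\,3^{w_jt}$ equals $1$ at $t=0$ and $t=1$. Hence $\EE\,3^{\langle w,x\rangle}\le1$ for $x\in[0,1]^d$, and Markov's inequality gives $\PP(f_w(x)\ne0)\le3^{-k/16}$. The number of positive entries of $w$ has mean $d/4$ and is at most $d$, so it is at least $d/8$ with probability at least $\frac18$. In that event $\|f_w\|_{L^\infty}\ge\Lambda/16$. Lemma~\ref{lem:general} now gives $\eta\ge\frac1{64}(\frac18-2m\,3^{-k/16})$. Since $\eta\le2^{-10}$ and $k\ge128$, we obtain
\begin{equation}\label{eq:k}
 m\ge3^{k/16}/32\ge3^{k/32}.
\end{equation}
It remains to show that $\Phi\le C(k+\log m)$.

\medskip
\textbf{Step 2 (the term $\Phi$ if $k=d$).} Apply Theorem~\ref{thm:lower} with $s=\min\{d,B-1\}\in[n/2,n]$. Since $\Omega_s\ge\Lambda\,(s/d)\,n^{-1/r}$, it gives $(n\eta^r)^{-1/r}\le2^{20}(d/s)\,m^{1/s}$. Therefore
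\[
 \Phi\le2s\log\big(2^{41}(d/s)^2m^{2/s}\big)\le C(d+\log m).
\]

\textbf{Step 3 (the term $\Phi$ if $k<d$).} Now $k\ge d^{1/q}/\eta$. If $q\le2$, then $\Phi\le\eta^{-2}\le k^2/d\le k$. If $n\le3$, then $\Phi\le C\log(1/\eta)\le Ck$. So let $q>2$ and $n\ge4$, and put
\[
 s\coloneqq\min\{\lfloor n/2\rfloor,\lfloor2^{-80}\eta^{-2}\rfloor\}\ge2,\qquad D\coloneqq\lfloor d/s\rfloor,\qquad h\coloneqq2^{14}\eta\sqrt s\le1.
\]
We have $2s\le B$ and $sD\ge d/2$. Lemma~\ref{lem:bigq} thus provides at least $(64h)^{1-s}$ disjoint functions in $\HH$ with maximum at least $2^{-10}\Lambda h/\sqrt s=16\eta\Lambda$. By Lemma~\ref{lem:general}, there are fewer than $4m$ of them. As $\eta\sqrt s\le2^{-40}$, this means that
\[
 4m>(2^{20}\eta\sqrt s)^{1-s}\ge(s\eta^2)^{-s/8}.
\]
If $s=\lfloor n/2\rfloor$, then $\Phi\le6s\log(1/(s\eta^2))$. Otherwise $\Phi\le\eta^{-2}\le2^{81}s$. In both cases $\Phi\le C\log(4m)$. Together with \eqref{eq:k}, this completes the proof.\qed

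\subsection{The upper bound in Theorem~\ref{thm:all}}\label{app:all-upper}

Let $\eta\in(0,1]$. We construct a number $t\in[k/d,1]$ and a set $Z\subset[0,1]^d$ with $|Z|\le d^2e^{C\Psi}$ and the following property. For every $x\in[0,1]^d$ and every $W$ of rank at most $2n$ with $\|W\|_r\le1$, some $z\in Z$ satisfies
\begin{equation}\label{eq:goal}
 \|W(tx-z)\|_{r'}\le60\,t\,\eta\,d^{1/r'}.
\end{equation}
This suffices. Indeed, $t\ge k/d$ implies $\Gamma\beta(1-t)/t\le\eta\Lambda$, and the matrix in Lemma~\ref{lem:stab} has rank at most $2n$. By that lemma, interpolation on $Z\cup\{0\}$ has error at most $2^8\eta\Lambda$. It remains to replace $\eta$ by $2^{-8}\eta$ and to note that $\Psi(2^{-8}\eta)\le2^{16}\Psi(\eta)$.

If $\Psi\ge d$, take $t=1$ and apply Lemma~\ref{lem:rank} with $S=[d]$ and $K=\lceil(n\eta^r)^{-1/r}\rceil$. Here $n\le\nu\le d$, so $\nu^{1-2/r}\le d^{1/r'}n^{-1/r}$ and \eqref{eq:goal} holds. Since $K\le2(1+1/(n\eta^r))$, we have $\log|Z|\le Cd+2\Phi\le C\Psi$.

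From now on let $\Psi<d$, so that $k<d$. Put
\[
 t\coloneqq\Psi/d,\qquad M\coloneqq d^{2/r-1}\eta^{-2},\qquad N\coloneqq\Psi+M,\qquad K\coloneqq\lceil N/\Psi\rceil.
\]
For $q\ge2$ we have $M=\eta^{-r}$, and for $q<2$ we have $M\le k^2/d\le k$. In either case
\begin{equation}\label{eq:M}
 n\log(1+M/n)\le\Psi,\qquad\text{and hence}\qquad\min\{n,M\}\le2\Psi.
\end{equation}
Note that $\|W\|_2\le1$, $\|\cdot\|_{r'}\le\|\cdot\|_2$, and $\sqrt{d/N}\le\sqrt{d/M}=\eta\,d^{1/r'}$. It is therefore enough to achieve $\|W(tx-z)\|_2\le60\,t\sqrt{d/N}$.

\medskip
\textbf{Step 1 (subsampling the coordinates).} Identify $[d]$ with a subset of a finite field $\mathbb F$ with $d\le|\mathbb F|\le2d$. Fix $I\subset\mathbb F$ of size $\min\{|\mathbb F|,\lceil2N\rceil\}$ and put $\tau\coloneqq|I|/|\mathbb F|$. Then
\[
 t\le\min\{1,N/d\}\le\tau\le3N/d.
\]
For uniformly random $(a,b)\in\mathbb F^2$, let $T\coloneqq\{j\in[d]:aj+b\in I\}$. The events $\{j\in T\}$ are pairwise independent and have probability $\tau$. Hence
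\[
 \EE\,|T|=\tau d,\qquad\EE\,\|W_T\|_2^2\le\tau,\qquad\EE\,\|W(x_T-\tau x)\|_2^2\le\tau(1-\tau).
\]
By Markov's inequality, one of the at most $4d^2$ possible sets $T$ makes each of these three quantities at most four times the stated bound. Fix such a $T$, and let $y\coloneqq(t/\tau)x_T\in[0,1]^T$. Then $|T|\le4\tau d\le12N$. Since $\tau=1$ or $\tau\ge N/d$, we also have
\begin{equation}\label{eq:maurey}
 \|W(tx-y)\|_2\le2t\sqrt{(1-\tau)/\tau}\le2t\sqrt{d/N}.
\end{equation}

\textbf{Step 2 (shrinking the support).} We find $S\subset T$ with $|S|\le36\Psi$ and $\tilde y\in[0,1]^S$ with $W\tilde y=Wy$. If $M\le n$, then $N\le3\Psi$ by \eqref{eq:M}, and we take $S=T$ and $\tilde y=y$.

If $M>n$, then $n\le2\Psi$. Split $T$ into consecutive groups $T_1,\dots,T_G$ of size $\lceil\Psi/n\rceil\le3\Psi/n$, the last of which may be smaller. Then $G\le4\tau dn/\Psi+1\le13nK$. The polytope
\[
 \Big\{\lambda\in[0,1]^G:\ \sum_i\lambda_iWx_{T_i}=Wy,\ \ \sum_i\lambda_i=tG/\tau\Big\}
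\]
contains $(t/\tau)\one$. A vertex $\lambda$ of it has at most $2n+1$ fractional coordinates, and at most $tG/\tau\le4n+1$ coordinates equal to $1$. Thus $\tilde y\coloneqq\sum_i\lambda_ix_{T_i}$ is supported on a union $S$ of at most $8n$ groups, and $|S|\le24\Psi$. Given $T$, there are at most $\sum_{j\le8n}\binom{13nK}j\le(5K)^{8n}$ possibilities for $S$.

\medskip
\textbf{Step 3 (rounding and counting).} Apply Lemma~\ref{lem:rank} with exponent $2$ to $\tilde y$, taking $z=0$ if $S=\emptyset$. This gives a point $z$ with
\[
 \|W(\tilde y-z)\|_2\le32\sqrt\tau/K\le32\sqrt{3N/d}\cdot td/N\le56\,t\sqrt{d/N}.
\]
Together with \eqref{eq:maurey}, this is the required estimate.

Let $Z$ be the union of the sets from Lemma~\ref{lem:rank} over all possible $T$ and $S$. If $M\le n$, then $K\le3$ and $|Z|\le4d^2\cdot288^{36\Psi}$. If $M>n$, then $|Z|\le4d^2(5K)^{8n}\,96^{24\Psi}K^{2n}$. In this case $n\le2\Psi$ and $K\le2(1+M/n)$, so \eqref{eq:M} gives $n\log K\le3\Psi$. In both cases $|Z|\le d^2e^{C\Psi}$.\qed

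\subsection{Proof of Theorem~\ref{thm:narrow}}\label{app:narrow}

In this subsection, constants may depend on $d,B,L,q,c$.

\medskip
\textbf{Step 1 (a bump on top of a linear function).} Let $y\in[0,1]^B$ and $h\in(0,1]$. On $\R^{B-1}$ define
\[
 \ell_i(w)\coloneqq h+w_i-y_i\quad(i<B),\qquad\ell_B(w)\coloneqq h-\sum_{i<B}(w_i-y_i).
\]
For $v\coloneqq(\frac12,0,\dots,0)\in\R^{B-1}$ we have $\ell_i(w+\tau v)=\ell_i(w)+\alpha_i\tau$ with $|\alpha_i|\le\frac12$. Put
\[
 \psi\coloneqq\min_{i\in[B]}\ell_i,\qquad\tilde\psi\coloneqq\min_{i\in[B]}\frac{\ell_i}{1+\alpha_i}.
\]
Define a map $T$ on $\R\times\R^{B-1}$ by
\[
 T(a,w)\coloneqq\big(\varrho(-\bar a),\ w+\varrho(\bar a)v\big),\qquad\text{where }\bar a\coloneqq\min\{a,\psi(w)\}.
\]
We claim that the second component of $T(T(a,w))$ is
\[
 \tilde w=w+\tau v,\qquad\text{where }\tau\coloneqq\min\{|a|,\varrho(\psi(w))\}.
\]
If $\psi(w)\le0$, neither application of $T$ moves $w$. If $\psi(w)>0$ and $a\ge0$, the first application gives $(0,w+\tau v)$, and the second leaves the second component unchanged. If $\psi(w)>0$ and $a<0$, the first application gives $(|a|,w)$, and the second gives $(0,w+\tau v)$. This proves the claim.

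For $x\in[0,1]^d$, set $w=(x_1,\dots,x_{B-1})$ and $a=x_B-y_B$, and consider
\[
 g_y(x)\coloneqq\varrho(\tilde\psi(\tilde w))-2\tilde w_1=-2x_1+f_y(x),\qquad f_y(x)\coloneqq\varrho(\tilde\psi(\tilde w))-\tau.
\]
If $\psi(w)\le0$, then $\tau=0$ and $f_y(x)=0$. Otherwise $0\le\tau\le\psi(w)$, and hence
\[
 f_y(x)=\min_{i\in[B]}\frac{\ell_i(w)-\tau}{1+\alpha_i}.
\]
Thus $f_y(x)\ne0$ only if $|a|<\psi(w)$. Since $\sum_i\ell_i=Bh$, this forces $\max_{i\le B}|x_i-y_i|<Bh$. Moreover, $f_y(x)\ge2h/3$ if $(x_1,\dots,x_B)=y$.

\medskip
\textbf{Step 2 (the lower bound).} We implement $g_y$ with width $B$, keeping the current pair $(a,w)$ an affine function of the current hidden layer. In each layer, $B-1$ neurons carry a bounded vector, shifted by a constant so that $\varrho$ does not change it. With the remaining neuron, one layer can replace $a$ by
\[
 \min\{a,\ell(w)\}=\ell(w)-\varrho(\ell(w)-a)
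\]
for any given affine function $\ell$. Hence $B$ layers compute $(\bar a,w)$. One more layer computes $T(a,w)$, because $w+\varrho(\bar a)v=(w+\bar av)+\varrho(-\bar a)v$. After two applications of $T$, another $B$ layers compute $(\varrho(\tilde\psi(\tilde w)),\tilde w)$. This takes $3B+2\le L-1$ hidden layers, and any further layers pass on the result.

All coefficients are bounded independently of $y$ and $h$. Replacing $(W^j,b^j)$ by $(\theta W^j,\theta^jb^j)$ for a small constant $\theta>0$ shows that $\theta^Lg_y\in\HH$. For small $\theta$, the function $u_0(x)\coloneqq-2\theta^Lx_1$ also lies in $\HH$.

Take $h=(4m)^{-1/B}/(2B)$ and let $y$ range over $[0,1]^B\cap(2Bh\,\mathbb Z)^B$. This gives at least $4m$ disjoint functions $\theta^Lf_y$ with $u_0+\theta^Lf_y\in\HH$. By Lemma~\ref{lem:general}, $\err_m(\HH,L^\infty)\ge\kappa\,m^{-1/B}$, which is the lower bound.

\medskip
\textbf{Step 3 (the upper bound).} Let $\delta\in(0,\frac14]$. Using products of the intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and their reflections about $\frac12$, cover $[\delta,1-\delta]^d$ by at most $C\log^d(1/\delta)$ boxes $x_Q+Q$. Each $Q$ is centered at the origin and satisfies $x_Q+3Q\subset[0,1]^d$.

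For a network $u\in\HH$ with first weight matrix $W^1$, let $E_u\coloneqq\{a\in Q:\|W^1a\|_2\le\delta\}$. The set $W^1(Q/2)\subset\R^B$ can be covered by $C\delta^{-B}$ cubes of diameter $\delta$. The preimage in $Q/2$ of each cube has a translate inside $E_u$. Hence $\operatorname{vol}(E_u)\ge\kappa_1\delta^B\operatorname{vol}(Q)$ for a constant $\kappa_1\in(0,1]$.

By (F1) and (F3), we can choose at most $C\delta^{-B}\log(1/\delta)$ points in $x_Q+3Q$ that meet every set $\{u\ne\tilde u\}\cap(x_Q+3Q)$, with $u,\tilde u\in\HH$, of volume at least $\kappa_1\delta^B\operatorname{vol}(Q)/4$. We sample at these points for all boxes.

Suppose that $u,\tilde u\in\HH$ agree at the sample points, and let $x\in x_Q+Q$. Choose $a\in E_u$ and $\tilde a\in E_{\tilde u}$ independently and uniformly. Each of the points $x+a$, $x+\tilde a$, and $x+a+\tilde a$ lies in $x_Q+3Q$ and has density at most $(\kappa_1\delta^B\operatorname{vol}(Q))^{-1}$. Each of them therefore lies in $\{u\ne\tilde u\}$ with probability at most $\frac14$. So we can fix $a$ and $\tilde a$ such that $u=\tilde u$ at all three points. With
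\[
 \mathcal Df\coloneqq f(x)-f(x+a)-f(x+\tilde a)+f(x+a+\tilde a),
\]
we then have $u(x)-\tilde u(x)=\mathcal Du-\mathcal D\tilde u$. By \eqref{eq:hom} with $t=1$, a shift by $a$ changes $u$ by at most $C\delta$, and a shift by $\tilde a$ changes $\tilde u$ by at most $C\delta$. Hence $|u(x)-\tilde u(x)|\le C\delta$.

The members of $\HH$ have a common Lipschitz constant, so this bound extends from $[\delta,1-\delta]^d$ to $[0,1]^d$. Interpolation at $C\delta^{-B}\log^{d+1}(1/\delta)$ points thus achieves uniform error $C\delta$. Choosing $\delta$ as a small multiple of $\eps$ completes the proof.\qed

\end{document}
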